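# Bayesian Persuasion with a More Cautious Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a sender can lose when her receiver becomes more cautious. Suppose the receiver's Conditional Value-at-Risk (CVaR) level falls from $r$ to $s$. A sender with nonnegative, state-independent payoffs then keeps at least a fraction $(1-r)/(1-s)$ of her optimal value, whatever the states, actions and prior. We find the exact worst-case ratio for every pair of levels and every number of actions. When the number of actions is unrestricted, this inequality is the only restriction on the value as a function of the level. Other increases in caution, such as shifting weight from the mean to CVaR, can destroy the entire value. We explain the difference by determining the exact ratio for all pairs of rank-dependent receivers with smooth utilities and continuous weightings. As a consequence, the theorem that a more concave utility enlarges the set of justifiable actions fails for every regular probability weighting except that of expected utility.

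## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender designs the information on which a receiver acts. Many receivers, such as regulators and safety reviewers, judge an action by its worst outcomes. Chen (2026) models such a receiver by reward-side CVaR at level $r$, the mean of the worst $r$-fraction of outcomes, and computes an optimal scheme for each fixed $r$ by linear programming.

The level is often a policy choice, so it is natural to ask what changing it does to the sender. Chen shows how CVaR shifts the persuasion threshold with two states and two actions, and reports experiments in which greater caution forces more disclosure and lowers the sender's value. How large can this loss be? Which changes of risk attitude leave the sender a guaranteed share of her value in every persuasion problem?

**Our contributions.** The first result is that, for a sender with state-independent payoffs, the optimal value $V_r$ satisfies
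$$(1-r)V_r\ \text{ is nonincreasing in } r .$$
Thus tightening a 5% level to any smaller level costs the sender at most 5% of her value. In the other direction, with $n$ actions, $rV_r$ is nondecreasing up to $r=1/(n-1)$, and beyond that point the value can drop to zero. All these bounds are exact (Theorem 1). With unrestricted $n$, every profile that obeys the displayed law can be approximated on any finite set of levels (Theorem 2).

The main result compares two rank-dependent receivers, each described by a utility and a probability weighting (Theorem 3). It characterizes when every action that can be induced from the first can be induced from the second, and it gives the exact worst-case ratio of sender values, for both state-independent and state-dependent payoffs. For a common utility and strictly increasing weightings $g$ and $h$, the condition is that $h^{-1}\circ g$ be convex. The standard notion of greater risk aversion asks instead that $g\circ h^{-1}$ be convex, and it guarantees the sender nothing.

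Finally, with two actions, convexity can be replaced by a Lipschitz bound (Theorem 4).

### 1.1 Related Work

Anunrojwong, Iyer and Lingenbrink (2024) developed persuasion of risk-conscious receivers, and Chen (2026) gave the active-facet linear program for CVaR. Both solve the problem for a given preference. Liu (2026) uses information to steer a receiver's revision of her risk measure. Gradwohl, Hu and Smorodinsky (2026) study continuity of the sender's value under small changes in an expected-utility receiver's payoffs. Our bounds concern arbitrary changes in risk attitude and are uniform over instances.

The closest results are those of Weinstein (2016) and Battigalli, Cerreia-Vioglio, Maccheroni and Marinacci (2016). They prove that a more concave utility enlarges the set of actions that are optimal at some belief; the latter paper also treats smooth ambiguity aversion. For smooth utilities, Theorem 3 recovers the expected-utility statement, makes it quantitative, and determines how far it extends to rank-dependent preferences. Pease and Whitmeyer (2023) study the related question of which actions gain beliefs as risk aversion increases.

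Rank-dependent preferences are due to Quiggin (1982) and Yaari (1987); see Chew, Karni and Safra (1987) for their standard risk comparison. Convexity of $h^{-1}\circ g$ is the convex transform order of van Zwet (1964). Our parameter $\Lambda$ resembles the greediness index that Chateauneuf, Cohen and Meilijson (2005) use for a different purpose. The fact that conditioning changes the effective CVaR level also underlies the decomposition of Pflug and Pichler (2016).

## 2 The Comparative Persuasion Model

### 2.1 Instances and Signaling Schemes

An *instance* consists of a finite state space $\Omega$, a full-support prior $\mu_0$, a finite action set $\mathcal A$, receiver payoffs $u(\omega,a)$ in an open interval $I$, and sender payoffs $v(\omega,a)\ge 0$. We often identify an action with its payoff vector $X=u(\cdot,a)$. The sender is *state-independent* if $v$ depends only on $a$.

Write $|q|$ for the mass of a measure $q$ on $\Omega$. An incentive-compatible scheme is a finite family $(q_j,a_j)$ of nonzero measures and actions such that $\sum_j q_j=\mu_0$ and $a_j$ is a best response at the posterior $q_j/|q_j|$. Its value is $\sum_j\langle q_j,v(\cdot,a_j)\rangle$. Let $V_R$ be the supremum of these values against receiver $R$.

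To bound $V_R$ from below, it suffices to exhibit such a family with $\sum_j q_j\le\mu_0$. The remaining mass can be sent as one more signal, which contributes a nonnegative amount.

### 2.2 Rank-Dependent Risk Preferences

A *weighting* is a continuous nondecreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. A *receiver* is a pair $R=(U,g)$, where $U:I\to\mathbb R$ is $C^2$ with $U'>0$. If $X$ has values $x_1<\dots<x_d$, and $t_i=\mu(X\le x_i)$ with $t_0=0$, the receiver's value is
$$\rho_R(\mu,X)=\sum_{i=1}^d U(x_i)\big(g(t_i)-g(t_{i-1})\big)
=U(\bar x)-\int_{\underline x}^{\bar x} g\big(\mu(X\le z)\big)U'(z)\,dz. \tag{1}$$
Here $[\underline x,\bar x]\subset I$ is any interval containing the values of $X$.

Expected utility is the case $g=\mathrm{id}$. CVaR at level $r$ is the case $I=\mathbb R$, $U=\mathrm{id}$ and $g=g_r$, where $g_r(t)=\min\{t/r,1\}$. In that case we write $V_r$ for the sender's value, and
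$$\operatorname{CVaR}_r^\mu(X)=\frac1r\min\{\langle\tau,X\rangle:\ 0\le\tau\le\mu,\ |\tau|=r\}. \tag{2}$$
A minimizer is called an *$r$-tail* of $X$. It is obtained by filling states in increasing order of $X$.

**Definition 1 (Covering and Persuasion Ratios).** An action is *justifiable* for a receiver if it is a best response at some belief. Receiver $R'$ *covers* $R$ if, in every instance, each action justifiable for $R$ is justifiable for $R'$. The *persuasion ratio* is
$$\kappa(R,R')=\inf V_{R'}/V_R,$$
taken over instances with a state-independent sender and $V_R>0$. The same infimum over all senders is $\kappa^*(R,R')$.

If $R'$ does not cover $R$, both ratios are zero: reward the sender only for an action that is justifiable for $R$ and not for $R'$.

### 2.3 Failure of the Expected-Utility Comparison

Under expected utility, a more risk-averse receiver covers a less risk-averse one. This is false for tail risk.

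**Example 1.** Take three equally likely states and four actions
$$X=(0,6,12),\quad Y_1=(1,7,7),\quad Y_2=(-3,9,21),\quad Y_3=(6,0,12).$$
A receiver with criterion $\frac12\mathbb E+\frac12\operatorname{CVaR}_{1/3}$ values each at $3$. A sender who wants $X$ therefore succeeds with probability one.

Now consider a pure CVaR receiver, at any level and any belief, and suppose $X$ is a best response. The actions $X,Y_1,Y_2$ have a common tail; normalize it to a probability vector $z$. Comparison with $Y_1$ gives $5z_3\ge z_1+z_2$, so $z_3>0$. Comparison with $Y_2=2X-3$ gives $6z_2+12z_3\le3$, so $z_1>\frac12>z_2$. Since $z_3>0$, the tail contains all the mass of the first two states and is also a tail of $Y_3$. Then $Y_3$ beats $X$ by $6(z_1-z_2)>0$, a contradiction. Moving all the weight to CVaR thus takes the sender's value from one to zero.

## 3 Exact Comparison of Risk Levels under CVaR

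### 3.1 Tail Trimming and the Persuasion Ratio

Lowering the CVaR level behaves differently. The sender can keep a recommendation persuasive by deleting part of the signal that carries it.

**Lemma 1 (Tail Trimming).** *Let $r,s\in(0,1)$, and let $X$ be a best response at belief $\mu$ and level $r$ among $n\ge2$ actions. In each case below there is a measure $q\le\mu$ of the stated mass such that $X$ is a best response at belief $q/|q|$ and level $s$:*

1. *$s\le r$ and $|q|=(1-r)/(1-s)$;*
2. *$r<s\le 1/(n-1)$ and $|q|=r/s$.*

*Proof.* By (2), the level-$s$ value of $Y$ at $q/|q|$ is the least average of $Y$ over submeasures of $q$ of mass $s|q|$.

For part 1, let $\tau$ be an $r$-tail of $X$ and put
$$\alpha=\frac{s(1-r)}{r(1-s)}\le1,\qquad q=\alpha\tau+(\mu-\tau).$$
Then $|q|=(1-r)/(1-s)$ and $s|q|=\alpha r$. The measure $\alpha\tau$ still carries the lowest values of $X$, so the value of $X$ is unchanged. If $\tau_Y$ is an $r$-tail of another action $Y$, then $\alpha\tau_Y\le\alpha\mu\le q$, so the value of $Y$ does not increase.

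For part 2, choose an $r$-tail for each of the other $n-1$ actions. Their pointwise maximum $q_0\le\mu$ has mass at most $(n-1)r\le r/s<1$. Choose $q$ with $q_0\le q\le\mu$ and $|q|=r/s$, so that $s|q|=r$. Each competitor keeps its tail and hence its value. The value of $X$ is a minimum over a smaller set, so it does not decrease. ∎

Neither operation reduces an incentive margin. The first also preserves the quantile at which the tail of $X$ ends, and hence the active facet in the sense of Chen (2026).

**Theorem 1 (Exact CVaR Ratios).** *Let $r,s\in(0,1)$ and $n\ge2$. Over instances with at most $n$ actions, a state-independent sender and $V_r>0$,*
$$\inf\frac{V_s}{V_r}=\begin{cases}(1-r)/(1-s), & s\le r,\\[2pt] r/s, & r<s\le 1/(n-1),\\[2pt] 0, & s>\max\{r,\,1/(n-1)\}.\end{cases}$$

Proof in Appendix B.

In particular, for a state-independent sender, $V_r$ is continuous on $(0,1/(n-1))$ in every $n$-action instance, with no genericity assumption.

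### 3.2 The Set of Value Profiles

Theorem 1 compares two levels at a time. The next result shows that, with unrestricted $n$, comparing more levels yields no further constraint. Call an instance *single-target* if the sender receives $1$ from one action and $0$ from all others.

**Theorem 2 (Value Profiles).** *Fix $0<r_1<\dots<r_k<1$. A vector $P\in[0,1]^k$ is a limit of vectors $(V_{r_1},\dots,V_{r_k})$ of single-target instances if and only if*
$$(1-r_1)P_1\ge(1-r_2)P_2\ge\dots\ge(1-r_k)P_k .$$

Proof in Appendix C.

Thus the probability of persuasion can rise and fall any number of times as the receiver becomes more tolerant of risk. Its falls are unrestricted, but it cannot rise faster than $1/(1-r)$.

## 4 The Rank-Dependent Boundary: Convex Bridges and Total Loss

We now identify what separates Example 1 from Theorem 1. Fix receivers $R=(U,g)$ and $R'=(W,h)$ on the same interval $I$.

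### 4.1 The Characterization

The utilities enter through
$$\theta=\frac{U'}{W'},\qquad \Lambda=\frac{\sup_I\theta}{\inf_I\theta}\in[1,\infty].$$
The function $\theta$ is nondecreasing exactly when $W$ is a concave transform of $U$, and $\Lambda=1$ exactly when that transform is affine. Let $\Psi_\Lambda$ be the set of increasing, convex, piecewise linear bijections of $[0,1]$ whose last slope is at most $\Lambda$ times their first. In particular, $\Psi_1=\{\mathrm{id}\}$.

**Definition 2 (Bridge).** A *bridge* from a weighting $G$ to a weighting $h$ is a convex nondecreasing map $\varphi:[0,1]\to[0,1]$ with
$$\varphi(0)=0,\qquad\varphi(1)=1,\qquad h\circ\varphi=G.$$
It may jump at $1$. Its end slopes are
$$\varphi'(0)=\inf_{t>0}\frac{\varphi(t)}t,\qquad \varphi'(1)=\sup_{t<1}\frac{1-\varphi(t)}{1-t}\in[1,\infty].$$

If a bridge exists, the pointwise supremum of all bridges is again a bridge, because $h$ is continuous. When $h$ is strictly increasing, the only candidate is $h^{-1}\circ G$.

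**Theorem 3 (Comparison of Rank-Dependent Receivers).** *Receiver $R'$ covers $R$ if and only if both of the following hold:*

* *(a) $W$ is a concave transform of $U$;*
* *(b) for every $\psi\in\Psi_\Lambda$ there is a bridge from $\psi\circ g$ to $h$.*

*In that case, with $\varphi_\psi$ the largest such bridge and $1/\infty=0$,*
$$\kappa(R,R')=\inf_{\psi\in\Psi_\Lambda}\frac1{\varphi_\psi'(1)},\qquad
\kappa^*(R,R')=\inf_{\psi\in\Psi_\Lambda}\frac{\varphi_\psi'(0)}{\varphi_\psi'(1)} .$$
*Otherwise both ratios are zero.*

Proof in Appendix D.

The bridge tells the sender how to reweight a posterior: a state at rank $t$ for the recommended action has its probability multiplied by the slope of $\varphi$ at $t$. The equation $h\circ\varphi=\psi\circ g$ gives that action the required decision weights. Convexity ensures that an action which ranks the states differently cannot benefit more from the reweighting. The largest slope determines how much of the signal must be discarded to stay below the prior. For the converse, we construct finite menus that force approximately these decision weights.

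### 4.2 Consequences for Standard Risk Preferences

**Corollary 1 (Standard Families).**

1. *Expected utility. If $g=h=\mathrm{id}$, covering is equivalent to (a), and then $\kappa=\kappa^*=1/\Lambda$.*
2. *Spectral risk. If $U=W$, $g=\mathrm{id}$ and $h$ is concave, then $R'$ covers $R$ and $\kappa=h'(1)$.*
3. *Mean–CVaR. Let $U=W$, $r\in(0,1)$ and $0<\alpha<\beta\le1$. If $g=(1-\alpha)\mathrm{id}+\alpha g_r$ and $h=(1-\beta)\mathrm{id}+\beta g_r$, then $R'$ does not cover $R$.*
4. *CVaR of utility. If $g=g_r$ and $h=g_s$ with $r,s\in(0,1)$, covering is equivalent to (a) together with*
$$\Lambda\le\frac{r(1-s)}{s(1-r)}.$$
*In that case $\kappa=\frac{1-r}{1-s}$ and $\kappa^*=\frac{s(1-r)}{\Lambda r(1-s)}$.*

Proof in Appendix E.

The covering statement in part 1 is the result of Weinstein (2016) and Battigalli et al. (2016). Part 3 shows that an arbitrarily small increase in a positive CVaR weight can cost the sender everything. Part 4 shows that the same is true of any strict increase in concavity at a fixed CVaR level. It also gives the exact reduction in the level that compensates for the added concavity.

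Call a weighting *regular* if it is strictly increasing and has finite, nonzero one-sided derivatives at $0$ and $1$.

**Corollary 2 (A Characterization of Expected Utility).** *Let $g$ be regular. If $(W,g)$ covers $(U,g)$ for even one pair of utilities that are not affine transforms of each other, then $g=\mathrm{id}$.*

Proof in Appendix E, which also shows that the endpoint condition cannot be dropped.

## 5 Two-Action Persuasion without Convexity

Convexity is needed because one reweighting must control many competing actions. With a single competitor, the reweighting can be adapted to that competitor.

**Theorem 4 (Two Actions).** *Let $R=(U,g)$ and $R'=(U,h)$. Suppose $g=h\circ\varphi$, where $\varphi(0)=0$, $\varphi(1)=1$, and all chord slopes of $\varphi$ lie in $[\ell,L]\subset[0,\infty)$. In every two-action instance, $V_{R'}\ge(\ell/L)V_R$. If the sender is state-independent, then $V_{R'}\ge V_R/L$.*

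Proof in Appendix F.

For CVaR levels $r$ and $s$, take $\varphi$ linear on each side of the point $(r,s)$. Theorem 1 shows that the constant $1/L$ is then exact, and that the statement fails with three actions. For the mean–CVaR receivers of Corollary 1 with $\beta<1$, the largest slope of $h^{-1}\circ g$ is $(1-\alpha)/(1-\beta)$. A state-independent sender therefore keeps a fraction $(1-\beta)/(1-\alpha)$ of her value with two actions, although she may lose all of it with more.

## 6 Conclusion

The effect of caution on persuasion depends on the form the caution takes. Lowering an already small CVaR level barely reduces the value of a state-independent sender, because she can trim the tail of each recommendation. Increasing a positive weight on CVaR, or making the utility inside CVaR more concave, can eliminate her value. Within the rank-dependent class, the dividing line is the existence of convex bridges between the weightings, and their end slopes give the exact worst-case loss.

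## A Limitations

The sender knows the receiver's preference and redesigns her scheme when it changes. The ratios are worst-case quantities and rely on nonnegative sender payoffs. Theorem 3 assumes smooth utilities and continuous weightings, so it excludes pure quantile receivers. For a bounded number of actions, we determine the exact ratio only for CVaR receivers and state-independent senders.

## B Proof of Theorem 1

For the lower bounds, apply Lemma 1 to each posterior of a level-$r$ scheme, and multiply the resulting measure by the probability of that signal. The new measures sum to at most $\mu_0$. Each keeps its recommendation and the stated fraction of its mass.

For the first two upper bounds, fix $\varepsilon\in(0,1)$ and take states $\{0,1\}$ with $\mu_0(0)=(1-\varepsilon)r$. A risky action pays $\omega$ and a safe action pays $\varepsilon$. At level $t$ and belief $\nu$, the risky action is a best response exactly when $\nu(0)\le(1-\varepsilon)t$, and the safe action exactly when $\nu(0)\ge(1-\varepsilon)t$. Hence $V_r=1$ whichever action is the single target.

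If the target is risky, every signal recommending it at level $s$ has $\nu(1)\ge1-(1-\varepsilon)s$. Therefore
$$V_s\le\frac{1-(1-\varepsilon)r}{1-(1-\varepsilon)s},$$
which tends to $(1-r)/(1-s)$ as $\varepsilon\to0$. If the target is safe, the same argument applied to state $0$ gives $V_s\le r/s$.

For the last case, let $k=n-1$, so that $k\ge2$. Take $k$ equally likely states and $k$ bets, where bet $j$ pays $0$ in state $j$ and $1$ elsewhere. The target pays a constant $c$ with
$$\max\Big\{0,\,1-\frac1{kr}\Big\}<c<1-\frac1{ks}.$$
At level $r$ it is the unique best response at the prior, so $V_r=1$. Under any belief, some state has probability at most $1/k$, and the corresponding bet has level-$s$ value at least $1-1/(ks)>c$. Hence $V_s=0$. ∎

## C Proof of Theorem 2

Necessity follows from Theorem 1. For sufficiency, put $b_j=(1-r_j)P_j$ and $r_0=0$, and fix $\varepsilon\in(0,1)$.

**Construction.** Choose integers $D\ge1$ and $d_1,\dots,d_k$ with $r_{j-1}\le d_j/D<r_j$. Then choose $0=x_0<x_1<\dots<x_k$ successively so that
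$$\varepsilon x_j\Big(1-\frac{d_j}{Dr_j}\Big)>x_{j-1}. \tag{3}$$

A state is a pair $(i,z)\in\{0,\dots,k\}\times\mathbb Z_D$. Under the prior, $z$ is uniform and independent of $i$, and $\Pr(i\ge j)=b_j$ for $j\ge1$. This is possible because $b_j$ is nonincreasing. States of probability zero are deleted.

The target pays $x_i$. For every $j\ge1$ and every cyclic interval $C\subset\mathbb Z_D$ of length $d_j$, there is a *bet of index $j$* that pays $0$ if $z\in C$ and $\varepsilon x_j$ otherwise.

**Upper bound at level $r_j$.** For any belief $\nu$, averaging over rotations gives an interval $C$ of length $d_j$ with $\nu(z\in C)\le d_j/D$. By (3), the corresponding bet has value greater than $x_{j-1}$. The target can therefore be a best response only if $\nu(i<j)<r_j$. Every signal recommending it has $\nu(i\ge j)>1-r_j$, so
$$V_{r_j}\le \frac{b_j}{1-r_j}=P_j.$$

**Lower bound at level $r_j$.** We may assume $b_j>0$. Send one signal surely when $i\ge j$, and with a constant probability when $i<j$, so that the posterior probability of $\{i<j\}$ is $(1-\varepsilon)r_j$. The signal has mass
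$$\frac{b_j}{1-(1-\varepsilon)r_j}\le P_j\le1,$$
so this is feasible. The coordinate $z$ remains uniform.

The target has value at least $\varepsilon x_j$. Bets of index at most $j$ never pay more than $\varepsilon x_j$. Bets of larger index pay zero with probability at least $r_j$, so their value is zero. The target is thus a best response, and $V_{r_j}\ge b_j/(1-(1-\varepsilon)r_j)$. Letting $\varepsilon\to0$ proves the theorem. ∎

## D Proof of Theorem 3

### D.1 Sufficiency and the Lower Bounds

The following lemma combines a reweighting by ranks with the familiar expected-utility device of tilting probabilities by a ratio of marginal utilities.

**Lemma 2 (Rank Reweighting).** *Assume (a) and (b). For every belief $\mu$ and every $X\in I^\Omega$ there are $\psi\in\Psi_\Lambda$, $c>0$ and a belief $\nu\ll\mu$, with density in $[\varphi_\psi'(0),\varphi_\psi'(1)]$, such that*
$$\rho_{R'}(\nu,Y)-\rho_{R'}(\nu,X)\le c\,\big(\rho_R(\mu,Y)-\rho_R(\mu,X)\big)\qquad\text{for all }Y\in I^\Omega. \tag{4}$$

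*Proof.* Discard the states outside the support of $\mu$. For $p\in(0,1]$, let
$$Q_Y(p)=\min\{z:\ g(\mu(Y\le z))\ge p\},$$
so that $\rho_R(\mu,Y)=\int_0^1U(Q_Y(p))\,dp$. Define
$$\psi(p)=c\int_0^p\theta(Q_X(y))\,dy,$$
with $c$ chosen so that $\psi(1)=1$. Since $\theta$ and the step function $Q_X$ are nondecreasing, $\psi\in\Psi_\Lambda$.

*Changing the utility.* Let $\tilde R=(W,\psi\circ g)$. Then
$$\rho_{\tilde R}(\mu,Y)=c\int_0^1W(Q_Y(p))\,\theta(Q_X(p))\,dp .$$
Monotonicity of $\theta$ gives, for all $x,y\in I$,
$$\theta(x)\big(W(y)-W(x)\big)\le\int_x^y\theta W'=U(y)-U(x). \tag{5}$$
Substituting $x=Q_X(p)$ and $y=Q_Y(p)$ and integrating yields
$$\rho_{\tilde R}(\mu,Y)-\rho_{\tilde R}(\mu,X)\le c\,\big(\rho_R(\mu,Y)-\rho_R(\mu,X)\big). \tag{6}$$

*Changing the weighting.* Write $\varphi=\varphi_\psi$, and let $x_i,t_i$ be as in (1). Set
$$\nu(\omega)=\mu(\omega)\,\frac{\varphi(t_i)-\varphi(t_{i-1})}{t_i-t_{i-1}}\qquad\text{when }X(\omega)=x_i .$$
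This is a probability measure. By convexity, the displayed slopes are nondecreasing in $i$ and lie in $[\varphi'(0),\varphi'(1)]$.

Let $\hat\varphi\ge\varphi$ be the linear interpolation of $\varphi$ at the points $t_i$. Among submeasures of $\mu$ of mass $t$, the integral of the density is least when the lowest densities are used first, and this least value is $\hat\varphi(t)$. Hence $\nu(B)\ge\varphi(\mu(B))$ for every event $B$, with equality when $B=\{X\le z\}$. Applying $h$ gives
$$h(\nu(B))\ge\psi\big(g(\mu(B))\big),$$
again with equality when $B=\{X\le z\}$. By (1), $\rho_{R'}(\nu,Y)\le\rho_{\tilde R}(\mu,Y)$ for all $Y$, with equality at $Y=X$. Together with (6), this proves (4). ∎

By (4), a best response of $R$ at $\mu$ is a best response of $R'$ at $\nu$. Thus $R'$ covers $R$.

For the lower bounds on the ratios, we may assume that $\varphi_\psi'(1)<\infty$ for every $\psi$, since otherwise both claimed values are zero. Take a scheme for $R$. Replace each signal $q=|q|\mu$ by
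$$q'=\frac{|q|\,\nu}{\varphi_\psi'(1)},$$
where $\psi$ and $\nu$ come from Lemma 2 applied to the recommended action. Then
$$\frac{\varphi_\psi'(0)}{\varphi_\psi'(1)}\,q\le q'\le q,\qquad |q'|=\frac{|q|}{\varphi_\psi'(1)} .$$
The new measures sum to at most $\mu_0$, and their recommendations are best responses for $R'$. Both lower bounds follow.

### D.2 Rigidity of Justifying Beliefs

Let $\Omega=\{1,\dots,N\}$ carry the uniform prior $\mu_0$, and put $w_i=g(i/N)-g((i-1)/N)$. For a belief $\nu$, let $\nu[i]$ be the sum of its first $i$ entries and $\nu^\uparrow[i]$ the sum of its $i$ smallest entries.

For $X=(x_1,\dots,x_N)\in I^N$ with $x_1<\dots<x_N$, define
$$\mathcal D_X=\{Y\in I^N:\rho_R(\mu_0,Y)\le\rho_R(\mu_0,X)\},$$
$$F_X=\bigcap_{Y\in\mathcal D_X}\{\nu:\rho_{R'}(\nu,Y)\le\rho_{R'}(\nu,X)\}.$$
The sets in this intersection are closed subsets of the simplex, because $h$ is continuous. In any menu consisting of $X$ and finitely many members of $\mathcal D_X$, the action $X$ is a best response of $R$ at $\mu_0$. If $R'$ covers $R$, every finite subintersection is therefore nonempty, and compactness gives $F_X\neq\emptyset$.

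**Lemma 3 (Rigidity).** *Every $\nu\in F_X$ satisfies*
$$h(\nu[i])=h(\nu^\uparrow[i])=\frac{\sum_{j\le i}\theta(x_j)w_j}{\sum_{j\le N}\theta(x_j)w_j}\qquad(0\le i\le N). \tag{7}$$

*Proof.* Let $z_i=h(\nu[i])-h(\nu[i-1])$. On the open set of strictly increasing vectors $Y\in I^N$,
$$\rho_R(\mu_0,Y)=\sum_iw_iU(y_i),\qquad \rho_{R'}(\nu,Y)=\sum_iz_iW(y_i).$$
The point $X$ maximizes the second function on a level set of the first, whose gradient is nonzero. The Lagrange condition gives $z_i=c\,\theta(x_i)w_i$, and $\sum_iz_i=1$ determines $c>0$. This proves the formula for $h(\nu[i])$.

Next let $Y$ be the permutation of $X$ that pays $x_i$ in the state with the $i$-th smallest $\nu$-probability. The prior is uniform, so $Y\in\mathcal D_X$. By (1),
$$0\ge\rho_{R'}(\nu,Y)-\rho_{R'}(\nu,X)=\sum_{i=1}^{N-1}\big(W(x_{i+1})-W(x_i)\big)\big(h(\nu[i])-h(\nu^\uparrow[i])\big).$$
In each term the first factor is positive and the second is nonnegative. Hence all the second factors vanish. ∎

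### D.3 Necessity

Assume from now on that $R'$ covers $R$.

*Condition (a).* Suppose it fails. Since $\theta$ is $C^1$, it is strictly decreasing on an open interval $J\subset I$. On $J$, inequality (5) is strictly reversed whenever $y\ne x$.

By continuity of $g$, we can choose $N$ so that two of the $w_i$ are positive. Take a strictly increasing $X\in J^N$ and some $\nu\in F_X$. Perturb those two coordinates in opposite directions to obtain a strictly increasing $Y\in J^N$, different from $X$, with $\sum_iw_iU(y_i)=\sum_iw_iU(x_i)$. By Lemma 3,
$$\rho_{R'}(\nu,Y)-\rho_{R'}(\nu,X)=c\sum_iw_i\theta(x_i)\big(W(y_i)-W(x_i)\big)>c\sum_iw_i\big(U(y_i)-U(x_i)\big)=0 .$$
This contradicts $\nu\in F_X$, so (a) holds.

Now fix $\psi\in\Psi_\Lambda$ and write $G=\psi\circ g$.

**Lemma 4 (Test Menus).** *For every $N$ there is a finite menu on $N$ equally likely states, containing an action $X$ that is a best response of $R$ at the prior, such that every belief $\nu$ at which $X$ is a best response of $R'$ satisfies*
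$$|h(\nu[i])-G(i/N)|<\frac1N,\qquad|h(\nu^\uparrow[i])-G(i/N)|<\frac1N\qquad(0\le i\le N). \tag{8}$$

*Proof.* Write $G(i/N)-G((i-1)/N)=\sigma_iw_i$. When $w_i>0$, the number $\sigma_i$ is a chord slope of $\psi$. We can choose the remaining $\sigma_i$ so that $0<\sigma_1\le\dots\le\sigma_N$ and $\sigma_N/\sigma_1\le\Lambda$.

The vector $\sigma$ is a limit of positive multiples of vectors $(\theta(x_1),\dots,\theta(x_N))$ with $x_1<\dots<x_N$. If $\Lambda=1$, this is immediate. Otherwise, approximate $\sigma$ by $(\sigma_i^{1-\eta})_i$ for small $\eta>0$. The ratio of its extreme entries is less than $\Lambda$, so a multiple of it has all entries in the interval $\theta(I)$. Choose nondecreasing preimages, and perturb them to be strictly increasing.

We can therefore choose $X$ so that the right side of (7) differs from $G(i/N)$ by less than $1/N$ for all $i$. By Lemma 3, $F_X$ lies in the relatively open set of beliefs defined by (8). The complement of that set is compact, so finitely many of the constraints defining $F_X$ already exclude it. The corresponding actions, together with $X$, form the menu. ∎

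*Condition (b).* By covering, each test menu has a belief $\nu_N$ at which $X$ is a best response of $R'$. Let $\varphi_N$ interpolate the points $(i/N,\nu_N^\uparrow[i])$ linearly. It is convex and nondecreasing, and it fixes $0$ and $1$. By Helly's selection theorem, a subsequence converges pointwise to a function $\varphi$ with the same properties.

For $t\in[(i-1)/N,i/N]$, monotonicity and (8) give
$$G\Big(\frac{i-1}N\Big)-\frac1N\le h(\varphi_N(t))\le G\Big(\frac iN\Big)+\frac1N .$$
Since $G$ and $h$ are continuous, $h\circ\varphi=G$. This proves (b).

### D.4 The Upper Bounds

Keep $\psi$ and $G$ fixed, and define
$$H(t)=\max\{x\in[0,1]:h(x)\le G(t)\},\qquad \ell=\inf_{t>0}\frac{H(t)}t,\qquad L=\sup_{t<1}\frac{1-H(t)}{1-t}.$$
Then $h\circ H=G$ and $\varphi_\psi\le H$. Since $H(1)=1$, we have $\ell\le1$. Also $L\ge1$. Indeed, all but countably many $p\in(0,1)$ have a single preimage under $h$, and if $G(t)$ is such a $p$, then $H(t)=\varphi_\psi(t)\le t<1$.

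Let $H_N(t)=\max\{x\in[0,1]:h(x)\le G(t)+1/N\}$. By continuity of $h$, $H_N(t)$ decreases to $H(t)$. In the $N$-th test menu, (8) shows that every posterior at which $R'$ accepts $X$ satisfies
$$\nu\big[\lfloor tN\rfloor\big]\le H_N(t)\qquad\text{for all }t\in[0,1].$$

Fix $t_1$ with $H(t_1)<1$, and take $N$ large. Each such posterior gives probability at least $1-H_N(t_1)$ to the states above $\lfloor t_1N\rfloor$. Any scheme for $R'$ therefore recommends $X$ with probability at most
$$\pi_N=\frac{1-\lfloor t_1N\rfloor/N}{1-H_N(t_1)},\qquad\text{where}\quad \pi_N\to\frac{1-t_1}{1-H(t_1)} .$$

If $X$ is the single target, then $V_R=1$ and $V_{R'}\le\pi_N$. Letting $N\to\infty$ and optimizing over $t_1$ gives $\kappa\le1/L$.

Next fix $t_0\in(0,1]$. Pay the sender $1$ if the action is $X$ and the state is at most $\lfloor t_0N\rfloor$, and $0$ otherwise. Then $V_R=\lfloor t_0N\rfloor/N$ and $V_{R'}\le\pi_NH_N(t_0)$. Letting $N\to\infty$ and optimizing over $t_0$ and $t_1$ gives $\kappa^*\le\ell/L$.

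If $L=\infty$, both ratios vanish and the required upper bounds hold. Otherwise consider
$$t\mapsto\max\{\varphi_\psi(t),\ \ell t,\ 1-L(1-t)\}.$$
This function is convex and nondecreasing, fixes $0$ and $1$, and lies between $\varphi_\psi$ and $H$. It is therefore a bridge, and by maximality it equals $\varphi_\psi$. Thus $\varphi_\psi'(0)\ge\ell$ and $\varphi_\psi'(1)\le L$, so
$$\kappa\le\frac1{\varphi_\psi'(1)},\qquad\kappa^*\le\frac{\varphi_\psi'(0)}{\varphi_\psi'(1)} .$$
Taking the infimum over $\psi$ completes the proof. ∎

## E Proofs of Corollaries 1 and 2

### E.1 Proof of Corollary 1

Every $\psi\in\Psi_\Lambda$ satisfies $1/\Lambda\le\psi'(0)\le1\le\psi'(1)\le\Lambda$. Two-piece functions, with the kink near $0$ or near $1$, show that
$$\inf_\psi\psi'(0)=\inf_\psi\frac{\psi'(0)}{\psi'(1)}=\frac1\Lambda,\qquad\sup_\psi\psi'(1)=\Lambda .$$

In part 1, the unique bridge is $\psi$ itself.

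In part 2, $\Psi_\Lambda=\{\mathrm{id}\}$. A concave weighting is strictly increasing until it reaches $1$. Its inverse on $[0,1)$, extended by $\varphi(1)=1$, is convex and is the unique bridge. It has $\varphi'(1)=1/h'(1)$.

In part 3, $g(r)<h(r)$ and $h$ is linear on $[0,r]$. Near $t=r$, a bridge would have to equal $g(t)/h'(0)$. This function has a concave kink at $r$ because $\alpha>0$, so no bridge exists.

In part 4, a bridge must equal $s\,\psi(t/r)$ on $[0,r)$. It also equals $s$ at $r$, since a convex function is continuous at interior points. A convex extension to the point $(1,1)$ exists exactly when
$$\frac sr\,\psi'(1)\le\frac{1-s}{1-r}.$$
The largest extension is affine on $[r,1]$, and its end slopes are $s\psi'(0)/r$ and $(1-s)/(1-r)$. The claims follow from Theorem 3. ∎

### E.2 Proof of Corollary 2

We use the classical Koenigs iteration at each endpoint. Let $f=g^{-1}$. By hypothesis $\Lambda>1$, and by Theorem 3 the map $f\circ\psi\circ g$ is convex for every $\psi\in\Psi_\Lambda$. Fix $p\in(0,1)$.

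For $\sigma<1$ close to $1$, the two-piece function with $\psi(y)=\sigma y$ on $[0,p]$ belongs to $\Psi_\Lambda$. Hence $T(t)=f(\sigma g(t))$ is an increasing convex map of $[0,f(p)]$ into itself. Its iterates $T^j(t)=f(\sigma^jg(t))$ are convex, and
$$\sigma^{-j}T^j(t)\to g(t)/g'(0).$$
Thus $g$ is convex on $[0,f(p)]$. Letting $p\to1$ shows that $g$ is convex.

Similarly, for $\sigma<1$ close to $1$, there is a two-piece $\psi\in\Psi_\Lambda$ with $\psi^{-1}(y)=1-\sigma(1-y)$ on $[p,1]$. The inverse of $f\circ\psi\circ g$ is concave. Hence $S(t)=f\big(1-\sigma(1-g(t))\big)$ is an increasing concave map of $[f(p),1]$ into itself. Its iterates are concave, and
$$\sigma^{-j}\big(1-S^j(t)\big)\to\big(1-g(t)\big)/g'(1).$$
Letting $p\to0$ shows that $g$ is concave. Therefore $g=\mathrm{id}$. ∎

To see that the endpoint condition is needed, take $g(t)=t^\gamma$ with $0<\gamma<1$. Then $f\circ\psi\circ g$ is a maximum of functions $\big((at^\gamma-b)^+\big)^{1/\gamma}$ with $a>0$ and $b\ge0$. Each has the nondecreasing derivative $a\big((a-bt^{-\gamma})^+\big)^{1/\gamma-1}$. Condition (b) therefore holds with $h=g$ for every $\Lambda$.

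## F Proof of Theorem 4

Fix a belief $\mu$ at which $R$ weakly prefers $X$ to the other action $Y$. Since $\ell\le1\le L$, the polytope
$$K=\{\nu\in\Delta(\Omega):\ell\mu\le\nu\le L\mu\}$$
is nonempty. We claim that some $\nu\in K$ satisfies, for all $z$,
$$\nu(X\le z)\le\varphi(\mu(X\le z)),\qquad\nu(Y\le z)\ge\varphi(\mu(Y\le z)). \tag{9}$$

For a vector $Z$, let $Z^\circ$ be its quantile function under $\mu$. Since $\varphi$ is Lipschitz,
$$1-\varphi(\mu(Z\le z))=\int_0^1\mathbf 1\{Z^\circ(t)>z\}\,\varphi'(t)\,dt.$$
System (9) consists of finitely many linear inequalities. If it has no solution in $K$, the minimax theorem gives a nonnegative combination of them that fails throughout $K$. That is, there are a nondecreasing function $A$ of $X$ and a nondecreasing function $B$ of $Y$ with
$$\max_{\nu\in K}\mathbb E_\nu[A-B]<\int_0^1(A^\circ-B^\circ)\,\varphi'\,dt. \tag{10}$$

Let $f(y)=\max\{\ell y,Ly\}=\ell y+(L-\ell)y^+$. Dualizing the constraint $|\nu|=1$ shows that the left side of (10) equals $c+\mathbb E_\mu f(A-B-c)$ for some $c\in\mathbb R$.

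The quantile coupling minimizes this expectation (Cambanis, Simons and Stout, 1976). Explicitly, the linear part of $f$ depends only on the marginals, and
$$\mathbb E_\mu(A-B-c)^+=\int_{\mathbb R}\mu(B+c\le z<A)\,dz\ \ge\int_{\mathbb R}\big(\mu(B+c\le z)-\mu(A\le z)\big)^+dz=\int_0^1(A^\circ-B^\circ-c)^+dt .$$
Since $\varphi'\in[\ell,L]$ almost everywhere and $\int_0^1\varphi'=1$,
$$c+\mathbb E_\mu f(A-B-c)\ \ge\ c+\int_0^1f(A^\circ-B^\circ-c)\,dt\ \ge\int_0^1(A^\circ-B^\circ)\,\varphi'\,dt .$$
This contradicts (10) and proves the claim.

Applying $h$ to (9) and using (1) gives
$$\rho_{R'}(\nu,X)\ge\rho_R(\mu,X)\ge\rho_R(\mu,Y)\ge\rho_{R'}(\nu,Y).$$
Now replace each signal $q=|q|\mu$ of a scheme for $R$ by $q'=|q|\nu/L$. Its recommendation is a best response for $R'$, and it satisfies $(\ell/L)q\le q'\le q$ and $|q'|=|q|/L$. Both bounds follow. ∎
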